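# Lower Bounds for the Exact Solution of Generic Quadratic Optimization Problems with Two Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue, Nakatsukasa, Takeda and Iwata minimize a quadratic function of $n$ variables under two quadratic constraints through a symmetric indefinite eigenvalue problem of order $4n(n+1)$, at a cost of $O(n^6)$. We determine how small, and how close to definite, such an eigenvalue problem can be. We allow any finite algorithm built from arithmetic, comparisons and exact eigenvalue computations. Suppose that $n\ge3$, the constraints are in general position, one of them is strictly convex, the objective is generic, and both constraints are active at the solution. Then the algorithm must solve an eigenvalue problem with at least $2n(n-1)$ eigenvalues, and with at least as many nonreal eigenvalues as the Lagrange equations have nonreal solutions. One symmetric pencil attains both bounds.

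For generic instances in an open set of Celis–Dennis–Tapia problems, the second bound is $2n(n-1)-2$. No finite number of definite eigenvalue problems, of any sizes, solves these instances. We also determine the length of a typical exact solution in the minimal-polynomial encoding. For fixed $n\ge4$ and $L$-bit objectives, it is asymptotic to $c_nL$ as $L\to\infty$, where $c_n\sim\frac43n^6$. Both results extend to $m$ constraints.

**Key words.** quadratically constrained quadratic programming, Celis–Dennis–Tapia problem, indefinite eigenvalue problem, Galois group, lower bound

**AMS subject classifications.** 90C20, 90C26, 65F15, 12F10, 68Q17

## 1. Introduction

We study the cost of solving exactly the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=x^\top Q_0x+2q_0^\top x+\gamma_0 \tag{1.1}$$

$$\text{subject to}\quad g_i(x)=x^\top Q_ix+2q_i^\top x+\gamma_i\le0\quad(i=1,\dots,m), \tag{1.2}$$

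where the $Q_i$ are real symmetric and $Q_1$ is positive definite. Our main interest is $m=2$, which contains the Celis–Dennis–Tapia (CDT) problem [6]. The case $m=1$ is the trust region subproblem (TRS).

For fixed $m$, polynomial-time methods come from the work of Grigoriev and Pasechnik [12] and Bienstock [5]; see also Consolini and Locatelli [7] for $m=2$. Eigenvalue methods give a more direct route. TRS reduces to one eigenvalue problem of order $2n$ [1, 11]. For $m=2$, Sakaue, Nakatsukasa, Takeda and Iwata [19] obtain the Lagrange multipliers from a pencil of order $4n(n+1)$. On generic instances their algorithm is exact, provided that eigenvalues are computed exactly. They ask whether its $O(n^6)$ cost can be reduced, and they propose an extension to more constraints.

The pencil in [19] is symmetric but indefinite. Its spectrum accounts for all complex solutions of the Lagrange equations, although only one real solution is wanted. One might hope to replace it with a sequence of smaller problems or of definite ones. Definite problems do suffice to approximate the solution of TRS [17].

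Nie and Ranestad [15] showed that generically the Lagrange equations with all constraints active have

$$N=2^m\binom nm \tag{1.3}$$

complex solutions. This count alone does not exclude either replacement. For example, a number of degree $2^r$ may be computable with $r$ square roots.

We prove that both replacements are impossible in general. Suppose that the constraints are in general position (Section 2.1), the objective is generic, $N\ge9$, and all constraints are active at the solution. Let $R$ of the $N$ solutions be real. We show that every exact algorithm has a single eigenvalue step with at least $N$ eigenvalues, **at least $N-R$ of which are nonreal**. Both bounds are attained on every such instance.

For $m=2$ and $n\ge3$, the order of the pencil in [19] is therefore optimal up to the factor $2(n+1)/(n-1)$. On an open set of CDT instances we have $R=2$. For generic instances in that set, a method based on symmetric pencils needs one whose nonsingular members have at least $n(n-1)-1$ eigenvalues of each sign. For TRS with $n\ge5$, the order $2n$ is optimal, and $2n-2$ nonreal eigenvalues can be necessary.

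Our second result concerns the output. Fix $n\ge m+2$ and integer constraints in general position, with a suitable origin. For almost all $L$-bit objectives, as $L\to\infty$, we determine the asymptotic length of the minimal polynomials of the coordinates of a solution with all constraints active. For $m=2$, the exponent six appears again. Upper bounds on such heights are known; see Safey El Din and Schost [18].

The use of Galois groups to rule out exact optimization algorithms goes back to Bajaj [2]. Bannister, Devanny, Eppstein and Goodrich [3] applied it to algorithms that extract roots of polynomials of bounded degree. Our bound on the order follows their reasoning, and we compute the Galois group by the method of Harris [13]. Degree arguments give no information once large eigenvalue problems are allowed. The new step is to follow complex conjugation through the computation and bound the number of eigenvalues that it moves. A classical obstruction based on reality, for a different class of operations, is the casus irreducibilis [14].

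Section 2 fixes the assumptions and the model, and Section 3 determines the Galois group. Section 4 proves the eigenvalue bound and its sharpness, and Section 5 applies it to ellipsoidal constraints. Section 6 treats the length of the solution.

**Notation.** We write $d=n-m$. The space of complex polynomials of degree at most two in $n$ variables is $V$. Transposes involve no conjugation. The symmetric and alternating groups are $S_N$ and $A_N$. A property holds for *almost all integer objectives* if, among integer data $(Q_0,q_0,\gamma_0)$ with entries bounded by $2^L$ in absolute value, its proportion tends to one as $L\to\infty$.

## 2. Critical points and exact algorithms

### 2.1. Assumptions

The constraints are fixed and the objective varies. Put

$$X=\{x\in\mathbb C^n: g_i(x)=0\ \ (1\le i\le m)\},$$

$$X_\infty=\{[\xi]\in\mathbb P^{n-1}:\xi^\top Q_i\xi=0\ \ (1\le i\le m)\}.$$

The following two assumptions are in force throughout.

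**Assumption 2.1.** *We have $1\le m<n$ and $Q_1\succ O$, and $X$ has a real point.*

**Assumption 2.2.** *The vectors $\nabla g_1(x),\dots,\nabla g_m(x)$ are linearly independent at every $x\in X$. The vectors $Q_1\xi,\dots,Q_m\xi$ are linearly independent at every $[\xi]\in X_\infty$.*

Assumption 2.2 is the linear independence constraint qualification, imposed also at complex points and at infinity. By Bertini's theorem it holds outside a proper algebraic subset of the constraint data.

Under these assumptions, $X\cup X_\infty$ is a smooth complete intersection of quadrics of dimension $d\ge1$. Such a variety is irreducible and lies in no hyperplane. The same applies to $X_\infty$ when $d\ge2$.

### 2.2. The Lagrange equations

A *critical point* of $f\in V$ is a point $x\in X$ for which

$$\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)=0 \tag{2.1}$$

has a solution $\lambda\in\mathbb C^m$. The multipliers $\lambda_i$ are then unique. A solution of (1.1)–(1.2) at which all constraints are active is a real critical point.

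We use the bihomogeneous Bézout theorem [10]. Consider $a+b$ equations of bidegrees $(\alpha_l,\beta_l)$ on $\mathbb P^a\times\mathbb P^b$. Their number of isolated solutions is at most the coefficient of $s^at^b$ in $\prod_l(\alpha_ls+\beta_lt)$. If the solution set is finite, equality holds when multiplicities are counted.

Let $U\subset V$ consist of the objectives such that

$$Q_0\xi\notin\operatorname{span}(Q_1\xi,\dots,Q_m\xi)\quad\text{for all }[\xi]\in X_\infty.$$

This set is Zariski open because $X_\infty$ is projective.

**Lemma 2.1.** *Every $f\in U$ has exactly $N$ critical points, counted with multiplicity.*

*Proof.* Homogenize (2.1) as

$$\sum_{i=0}^m\mu_i(Q_i\xi+\xi_0q_i)=0,$$

and homogenize the constraints. On $\mathbb P^n\times\mathbb P^m$ this gives $n$ equations of bidegree $(1,1)$ and $m$ of bidegree $(2,0)$.

Assumption 2.2 excludes $\mu_0=0$, and then $f\in U$ excludes $\xi_0=0$. The solution set is thus projective and contained in an affine space, so it is finite. The coefficient of $s^nt^m$ in $(s+t)^n(2s)^m$ is $N$. ∎

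### 2.3. The model of computation

Let $k\subset\mathbb R$ be a countable field containing the constraint data. An *exact algorithm* receives the coefficients of $f$ and may use constants from $k$. It performs finitely many arithmetic operations, comparisons and eigenvalue steps, chosen adaptively.

An *eigenvalue step* takes a nonzero real polynomial $P$ whose coefficients have already been computed. It returns the real and imaginary parts of all roots of $P$. We call the distinct roots the *eigenvalues* of the step.

Taking $P(z)=\det(A-zB)$ solves a regular real or Hermitian pencil. Eigenvectors then follow by linear algebra. Square roots, other radicals and singular value decompositions are also covered. We put no bound on the number or the sizes of the steps.

## 3. The Galois group of the critical points

### 3.1. An objective with one double critical point

**Lemma 3.1.** *Some $f\in U$ has one critical point of multiplicity two and $N-2$ simple critical points.*

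*Proof.* Fix a real point $x^\circ\in X$. Let $T\subset\mathbb C^n$ be the tangent space there, and fix a real vector $0\ne v\in T$. Define

$$\mathcal M=\{M=M^\top\in\mathbb C^{n\times n}: Mv\in\operatorname{span}_i\nabla g_i(x^\circ)\}.$$

We show that $f_M(x)=(x-x^\circ)^\top M(x-x^\circ)$ works for generic $M\in\mathcal M$.

If $\xi$ and $v$ are linearly independent, a symmetric matrix can have any values $Mv=a$ and $M\xi=b$ with $\xi^\top a=v^\top b$. Hence

$$\mathcal M\xi\supseteq v^\perp,\qquad \mathcal M\xi=\mathbb C^n\ \text{ if }\xi\notin T. \tag{3.1}$$

Put

$$\Sigma=\{\xi\in T:\xi^\top Q_1\xi=v^\top Q_1\xi=0\}.$$

Since $T$ is defined over $\mathbb R$ and $Q_1\succ O$, the form $Q_1$ is nondegenerate on $T$, and $v^\top Q_1v>0$. Thus $\Sigma=\{0\}$ if $d=1$, and $\dim\Sigma=d-2$ otherwise.

*Points other than $x^\circ$.* Let $x=x^\circ+\xi\in X$ with $\xi\ne0$. If $\xi\in T$, then $g_1(x)=0$ gives $\xi^\top Q_1\xi=0$. In particular, $\xi$ is never parallel to $v$. We also have $v^\top\nabla g_1(x)=2v^\top Q_1\xi$. By (3.1), the map

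$$M\longmapsto M\xi \bmod \operatorname{span}_i\nabla g_i(x)$$

therefore has full rank $d$ if $\xi\notin\Sigma$, and rank at least $d-1$ if $\xi\in\Sigma$.

The point $x$ is critical for $f_M$ exactly when $M$ lies in the kernel of this map. By counting dimensions, a generic $M$ has no critical point with $0\ne\xi\in\Sigma$. By Sard's theorem, its critical points with $\xi\notin\Sigma$ are simple.

*Points at infinity.* If $[\xi]\in X_\infty$, then again $\xi$ is not parallel to $v$. The condition $M\xi\in\operatorname{span}_iQ_i\xi$ has codimension $d$ in $\mathcal M$ if $\xi\notin\Sigma$, and codimension at least $d-1$ otherwise. The corresponding sets of points $[\xi]$ have dimension at most $d-1$ and $d-3$. Hence $f_M\in U$ for generic $M$.

*The point $x^\circ$.* The Hessian of $f_M|_X$ at $x^\circ$ is the restriction of $2M$ to $T$. For generic $M$, its kernel is exactly $\mathbb Cv$. Take a curve $x^\circ+sv+s^2a+\cdots$ in $X$. Along it,

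$$f_M=2s^3a^\top Mv+O(s^4),\qquad a^\top\nabla g_1(x^\circ)=-v^\top Q_1v\ne0.$$

The cubic coefficient is nonzero when $Mv=\nabla g_1(x^\circ)$, so it is nonzero for generic $M$. By the splitting lemma, $f_M|_X$ has the local form $y_1^3+y_2^2+\dots+y_d^2$. Its critical point has multiplicity two.

Lemma 2.1 now gives the number of simple critical points. ∎

### 3.2. General objectives

Write $k(f)$ for the field generated over $k$ by the coefficients of $f$. We call a real objective *general over $k$* if the following hold.

1. It has exactly $N$ critical points, all simple.
2. Each of the functions $f$, $x_j$ and $\lambda_i$ takes $N$ distinct values on them.
3. The Galois group of the critical points over $k(f)$ is $S_N$.

**Proposition 3.2.** *Lebesgue-almost every real objective is general over $k$. If the constraints are rational, almost all integer objectives are general over $\mathbb Q$.*

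*Proof.* The gradient of a quadratic can be prescribed arbitrarily at two distinct points. Consequently,

$$\mathcal I=\{(f,x):x\text{ is critical for }f\},$$

$$\mathcal I_2=\{(f,x,x'):x\ne x'\text{ are critical for }f\}$$

are vector bundles over $X$ and over $X\times X$ with its diagonal removed. Both are smooth and irreducible of dimension $\dim V$. Lemma 3.1 shows that $U\ne\emptyset$. Lemma 2.1 and Sard's theorem then give property 1 on a nonempty Zariski open subset of $V$.

For property 2, it suffices to show that none of the differences between the values at $x$ and $x'$ vanishes identically on $\mathcal I_2$. Its zero set then has dimension less than $\dim V$.

For $x_j$, this holds because $X$ lies in no hyperplane. For $\lambda_i$, prescribe $\nabla f(x)=\nabla g_i(x)$ and $\nabla f(x')=0$. With the same choice,

$$f(x')-f(x)=\tfrac12\nabla g_i(x)^\top(x'-x).$$

This is nonzero for some $x'\in X$, again because $X$ lies in no hyperplane.

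Since $\mathcal I_2$ is irreducible, the monodromy group of $\mathcal I\to V$ is doubly transitive. Consider the objective from Lemma 3.1. Near it, $N-2$ sheets are unbranched. The other two form a neighborhood of a smooth point of $\mathcal I$, which stays connected when the preimage of the branch locus is removed. A small loop therefore exchanges these two sheets and fixes the rest.

A doubly transitive group containing a transposition is $S_N$. The monodromy group is the Galois group over $\mathbb C(V)$ [13], so the Galois group over $k(V)$ is also $S_N$.

Thus $f$ is general whenever its coefficients are algebraically independent over $k$. This holds almost everywhere because $k$ is countable. The last assertion follows from Hilbert's irreducibility theorem, which says that a Galois group over $\mathbb Q(V)$ is preserved at a set of integer points of density one [20, Chapter 3]. ∎

## 4. Nonreal eigenvalues cannot be avoided

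### 4.1. A lemma on permutation groups

The eigenvalues used by an algorithm need not correspond to individual critical points. We therefore have to compare different actions of a group.

We use one classical fact [8, Theorem 5.2A]. For $N\ge9$, every proper subgroup of $A_N$ of index less than $\binom N2$ is the stabilizer of a point.

**Lemma 4.1.** *Let $N\ge9$. Let $G$ be a group of permutations of a finite set $\Omega$, and let $\pi:G\to S_N$ be a homomorphism whose image contains $A_N$.*

*(a) We have $|\Omega|\ge N$.*

*(b) If $c\in G$ and $\pi(c)$ is a product of $t$ disjoint transpositions, where $2t<N$, then $c$ moves at least $2t$ points of $\Omega$.*

*Proof.* Part (a) follows from $|\Omega|!\ge|G|\ge N!/2>(N-1)!$.

For (b), suppose that $c$ moves fewer than $2t$ points. Put $\sigma=\pi(c)$ and $\Gamma=\langle A_N,\sigma\rangle$. Replacing $G$ by $\pi^{-1}(\Gamma)$, we may assume that $\pi(G)=\Gamma$.

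List the fixed points of $c$ as $\omega_1,\dots,\omega_r$. Let $G_l$ be the subgroup fixing $\omega_1,\dots,\omega_l$, with $G_0=G$. Every $G_l$ contains $c$. The group $G_r$ acts faithfully on fewer than $N$ points, so (a) shows that $\pi(G_r)\not\supseteq A_N$. Hence there is an $l$ such that

$$\pi(G_{l-1})=\Gamma,\qquad J:=\pi(G_l)\not\supseteq A_N.$$

The orbit $G_{l-1}\omega_l$ maps equivariantly onto the coset space $\Theta=\Gamma/J$. If $\sigma$ moves a point of $\Theta$, then $c$ moves all of its preimages. Thus $\sigma$ acts on $\Theta$ as a product of at most $t-1$ disjoint transpositions. Since $\sigma\in J$, we have $\Gamma=A_NJ$, so $A_N$ is transitive on $\Theta$.

Suppose first that $|\Theta|<\binom N2$. Then $J\cap A_N$ is the stabilizer in $A_N$ of a point. The group $J$ normalizes this stabilizer, so it fixes the same point. Therefore $\Theta$ maps equivariantly onto $\{1,\dots,N\}$. It follows that $\sigma$ moves at least $2t$ points of $\Theta$, a contradiction.

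Suppose next that $|\Theta|\ge\binom N2$. Choose $a,b,e\in\{1,\dots,N\}$ such that $\sigma$ exchanges $a,b$ and fixes $e$. For $\tau=(a\ b\ e)$,

$$\sigma\cdot\tau\sigma\tau^{-1}=\tau^{-2}=\tau.$$

All 3-cycles are conjugate in $A_N$, so each is a product of two $A_N$-conjugates of $\sigma$.

The group $A_N$ is generated by $\lfloor N/2\rfloor$ 3-cycles, namely $(1\ 2\ 3),(1\ 4\ 5),\dots$, ending with $(1\ \ N{-}1\ \ N)$. Hence at most $N$ conjugates of $\sigma$ generate a group that is transitive on $\Theta$. Their transpositions are the edges of a connected graph on $\Theta$. Therefore

$$\binom N2-1\le N(t-1)\le\binom N2-N,$$

which is again a contradiction. ∎

### 4.2. The lower bound

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold and that $N\ge9$. Let $f$ be general over $k$, with $R$ real critical points, and let $x^*$ be one of them. Suppose that an exact algorithm computes $f(x^*)$, a coordinate of $x^*$, or a multiplier of $x^*$.*

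*Then one of its eigenvalue steps has at least $N$ eigenvalues, at least $N-R$ of which are nonreal. The polynomial of this step is not solvable by radicals over the numbers computed before it.*

*If this step solves a regular real symmetric pencil $A-zB$, then every nonsingular real combination of $A$ and $B$ has at least $(N-R)/2$ eigenvalues of each sign.*

*Proof.* Put $K_0=k(f)$. Let $K_j\subset\mathbb R$ be generated over $K_0$ by the outputs of the first $j$ eigenvalue steps. Let $E\subset\mathbb C$ be generated over $K_0$ by the coordinates of all critical points. Write

$$\Gamma_j=\operatorname{Gal}(EK_j/K_j)\subseteq S_N.$$

We have $\Gamma_0=S_N$. The output distinguishes $x^*$ from all other critical points, so the last of these groups fixes $x^*$. Hence, for some $j$,

$$\Gamma_j\supseteq A_N,\qquad\Gamma_{j+1}\not\supseteq A_N.$$

Let $P\in K_j[z]$ be the polynomial of step $j+1$, and let $F\subset\mathbb C$ be its splitting field over $K_j$. Since $P$ is real, $F$ is stable under complex conjugation, and $K_{j+1}\subset F':=F(\sqrt{-1})$.

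The group $\operatorname{Gal}(EF/F)$ is normal in $\Gamma_j$, so it is trivial or contains $A_N$. In the second case its subgroup $\operatorname{Gal}(EF'/F')$, which has index at most two, also contains $A_N$. This is impossible because that subgroup lies in $\Gamma_{j+1}$. Thus $E\subset F$, and restriction gives a surjection

$$\pi:\operatorname{Gal}(F/K_j)\longrightarrow\Gamma_j.$$

In particular, $\operatorname{Gal}(F/K_j)$ is not solvable. This group acts faithfully on the set $\Omega$ of roots of $P$. It contains complex conjugation $c$, since $K_j$ is real.

On the critical points, $\pi(c)$ is a product of $t=(N-R)/2$ disjoint transpositions, and it fixes $x^*$. Lemma 4.1 shows that $|\Omega|\ge N$ and that $c$ moves at least $N-R$ roots. These roots are nonreal.

The last assertion is the usual inertia bound for indefinite pencils. Choose distinct eigenvalues $z_1,\dots,z_t$ in the upper half-plane, with eigenvectors $w_1,\dots,w_t$. These vectors are linearly independent, and symmetry gives

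$$(z_a-\bar z_b)\,\bar w_b^\top Bw_a=0\quad\text{for all }a,b.$$

Hence the Hermitian forms of both $B$ and $A$ vanish on their span. A nonsingular Hermitian form that vanishes on a $t$-dimensional subspace has at least $t$ eigenvalues of each sign. ∎

The inclusion $E\subset F$ has a direct meaning. At the step identified in the proof, all critical points become rational functions of the eigenvalues and the earlier results. The algorithm in [19] finds all of them by design, and every exact algorithm has a step that determines them all.

### 4.3. A pencil that attains the bound

The following construction uses Hermite's quadratic form [4, Chapter 4].

**Algorithm 4.1.** Computing the critical points of a general objective.

1. Compute $p_l=\sum_xf(x)^l$ for $0\le l<2N$, where $x$ runs over the critical points. Compute the vector polynomial $\varphi$ of degree less than $N$ with $\varphi(f(x))=x$ at each of them.
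2. Form $A=(p_{a+b+1})$ and $B=(p_{a+b})$, where $0\le a,b<N$.
3. Solve $\det(A-zB)=0$ and evaluate $\varphi$ at the eigenvalues.

**Proposition 4.3.** *On general objectives, Algorithm 4.1 is an exact algorithm with one eigenvalue step. Its pencil has order $N$ and exactly $N-R$ nonreal eigenvalues. The matrix $B$ is nonsingular and has exactly $(N-R)/2$ negative eigenvalues.*

*Proof.* The quantities in Step 1 are symmetric in the critical points. They are obtained by arithmetic and zero tests through elimination in the zero-dimensional system defining those points.

Let $W$ be the Vandermonde matrix of the $N$ distinct critical values. Then

$$B=WW^\top,\qquad A=W\operatorname{diag}(f(x))W^\top.$$

The eigenvalues are therefore the critical values. Since they are distinct, a critical value is real exactly when its critical point is real.

The quadratic form of $B$ is a sum of squares of $N$ independent linear forms. Each real form contributes one positive square. Each conjugate pair contributes one positive and one negative square. ∎

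Thus, for a general objective with $N\ge9$, definite eigenvalue problems and radicals can compute a real critical point **if and only if all $N$ critical points are real**.

## 5. Consequences for ellipsoidal constraints

### 5.1. Instances with few real critical points

**Proposition 5.1.** *Suppose in addition that every constraint matrix $Q_1,\dots,Q_m$ is positive definite. There is a nonempty open cone $\mathcal C$ of real objectives such that, for $f\in\mathcal C$, the global solution is unique, all constraints are active there, and*

$$R\le2^m\binom{n-1}{m-1}=\frac mnN.$$

*For every $1\le m<n$, there are integer constraints of this kind for which one can take $R=2$ on $\mathcal C$. These properties persist under small changes of all the data.*

*Proof.* Take a real point $x^\circ\in X$ and put $\ell(x)=-\sum_i\nabla g_i(x^\circ)^\top x$. Then $x^\circ$ is critical for $\ell$, with all multipliers equal to one. The Hessian of the Lagrangian is $2\sum_{i\ge1}Q_i\succ O$.

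The constraint gradients are independent, so the implicit function theorem applies. All nearby data have a critical point with positive multipliers and a positive definite Hessian of the Lagrangian. This point is the unique global solution.

By Sard's theorem, some linear function $\ell'\ne0$ near $\ell$ has only nondegenerate critical points on the compact manifold $X\cap\mathbb R^n$. Each gives an isolated solution in $\mathbb P^n\times\mathbb P^{m-1}$ of

$$g_1=\dots=g_m=0,\qquad\sum_i\lambda_i\nabla g_i\in\mathbb C\,\nabla\ell'.$$

The last condition consists of $n-1$ equations of bidegree $(1,1)$. Bézout's theorem bounds the number of isolated solutions by $2^m\binom{n-1}{m-1}$.

By compactness and nondegeneracy, the number of real critical points is unchanged by small changes of the data. Let $\mathcal C$ consist of the positive multiples of the objectives in a small neighborhood of $\ell'$.

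To obtain $R=2$, start from $g_i(x)=\|x-e_i\|^2-2$, where $e_i$ is the $i$th unit vector. The real common zeros form a round sphere of dimension $d$ that contains $e_n$. The gradients are independent on this sphere. Indeed, dependence would force $x$ to be the barycenter of $e_1,\dots,e_m$, which is not a common zero.

The function $\ell$ has a unique minimizer on this sphere, so it is nonconstant there. It therefore has exactly two real critical points, both nondegenerate. Perturb the constraints to rational ones satisfying Assumption 2.2, and clear denominators. ∎

The cone $\mathcal C$ is a neighborhood of a linear function, so it contains both strictly convex and nonconvex objectives.

### 5.2. The CDT problem and TRS

Propositions 3.2 and 5.1 and Theorem 4.2 give the following result.

**Corollary 5.2.** *Let $n\ge3$. There are two ellipsoids with integer data and a nonempty open cone $\mathcal C$ with the following property. For almost every $f\in\mathcal C$, an exact algorithm that finds the optimal value or solution must solve an eigenvalue problem with at least $2n(n-1)$ eigenvalues, at least $2n(n-1)-2$ of which are nonreal.*

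*For every pair of ellipsoids satisfying Assumptions 2.1 and 2.2, the same holds with $2(n-1)(n-2)$ nonreal eigenvalues. If the constraints and the constants of the algorithm are rational, these conclusions also hold for almost all integer objectives in $\mathcal C$.*

The analysis in [19] charges about $30r^3$ operations for an eigenvalue problem of order $r$. Under this rule, every exact algorithm costs at least about $240\,n^3(n-1)^3$ on these instances, even if everything else is free. The algorithm in [19] costs about $1920\,n^6$. Under the same rule, its exponent is therefore optimal, and its leading constant can be reduced by a factor of at most eight. For fixed $m$, the corresponding lower bound is $\Omega(n^{3m})$.

These bounds remain valid if definite eigenvalue problems of arbitrary order are free. We may even allow, at no cost, every symmetric pencil having a nonsingular member with fewer than $n(n-1)-1$ negative eigenvalues, on the first family of Corollary 5.2.

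A TRS in $r$ variables is solved by a definite eigenvalue problem, a secular equation of degree at most $2r$, and square roots. Hence the instances of Corollary 5.2 cannot be reduced to finitely many TRS solves of this kind in fewer than $n(n-1)$ variables each.

Finally, take $m=1$, $n\ge5$ and $g_1(x)=\|x\|^2-1$. Then $N=2n$, and $R=2$ on $\mathcal C$. The order $2n$ in [1, 11] is thus the least possible. For almost every objective in $\mathcal C$, some step must have at least $2n-2$ nonreal eigenvalues.

## 6. The length of an exact solution

A standard exact encoding specifies each coordinate by its primitive integer minimal polynomial and an isolating interval. We now measure these polynomials. The result does not depend on how eigenvalue steps are charged.

**Theorem 6.1.** *Fix $n\ge m+2$ and integer constraints satisfying Assumptions 2.1 and 2.2. Put*

$$D=2^m\binom n{m+1}.$$

*After a suitable fixed integer translation of the variables, the following holds for each $\epsilon>0$ and almost all integer objectives. The minimal polynomial of every coordinate of every critical point has degree $N$. Each of its $N+1$ coefficients has between $(D-\epsilon)L$ and $(D+\epsilon)L$ bits.*

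*Proof.* Fix a coordinate $j$. Let $Z\subset V\times\mathbb C$ be the closure of the image of $\mathcal I$ under $(f,x)\mapsto(f,x_j)$. It is an irreducible hypersurface defined over $\mathbb Q$. By the proof of Proposition 3.2, the map $\mathcal I\to Z$ is birational. The irreducible integer equation of $Z$ thus has the form

$$P(f,z)=\sum_{l=0}^Na_l(f)z^l,\qquad a_N\ne0.$$

Scaling $f$ preserves its critical points, so the $a_l$ are homogeneous of a common degree.

*The degree is $D$.* Take a generic $z$ and generic $f,f'\in V$. By birationality, the degree equals the number of critical points with $x_j=z$ in the pencil of objectives $\mu_0f+\mu_0'f'$.

Homogenize as in Lemma 2.1. The point lies in the projective closure $\mathbb P^{n-1}$ of the hyperplane $x_j=z$, and

$$(\mu_0:\mu_0':\mu_1:\dots:\mu_m)\in\mathbb P^{m+1}.$$

Assumption 2.2 excludes $\mu_0=\mu_0'=0$. For a fixed point and fixed multipliers, stationarity therefore imposes $n$ independent linear conditions on $(f,f')$.

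Since $d\ge2$, the section $X_\infty\cap\{\xi_j=0\}$ has dimension $d-2$. Its points, together with the multipliers, form a family of dimension $(d-2)+(m+1)=n-1$. A generic pair $(f,f')$ thus has no solution at infinity.

For generic $z$, the hyperplane is transverse to $X$, and Sard's theorem shows that all solutions are simple. Their number is the coefficient of $s^{n-1}t^{m+1}$ in $(s+t)^n(2s)^m$, which is $D$.

*No coefficient vanishes identically.* Translating $x_j$ by $s$ replaces $a_l$ by $\partial_z^lP(\cdot,s)/l!$, up to an invertible linear substitution in $f$. For all but finitely many integers $s$, all $N+1$ of these polynomials are nonzero. Choose such a translation in every coordinate.

The zero set of a nonzero polynomial has measure zero. By homogeneity, for almost all integer objectives,

$$2^{(D-\epsilon/2)L}\le|a_l(f)|\le2^{(D+\epsilon/2)L}\qquad(0\le l\le N). \tag{6.1}$$

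*The common divisor is small.* Since $P$ is irreducible, there is an integer $s$ for which $a_N$ and $P(\cdot,s)$ are relatively prime over $\mathbb Q$.

We apply the sieve of Ekedahl and Poonen [9, 16]. For two relatively prime integer polynomials, it states that the integer points where both values share a prime factor larger than $y$ have upper density tending to zero as $y\to\infty$. For each of the finitely many primes $p\le y$, the density of objectives with $p^e\mid a_N(f)$ tends to zero as $e\to\infty$. Hence

$$\gcd(a_0(f),\dots,a_N(f))\le2^{\epsilon L/2} \tag{6.2}$$

for almost all integer objectives.

By Proposition 3.2, $P(f,\cdot)$ is irreducible of degree $N$ for almost all integer objectives. Dividing it by the greatest common divisor of its coefficients gives the minimal polynomial. Bounds (6.1) and (6.2) complete the proof. ∎

The $n$ minimal polynomials therefore occupy $(1+o(1))\,n(N+1)DL$ bits. For $m=2$ and $n\ge4$, the coefficient of $L$ is

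$$c_n=\tfrac23\,n^2(n-1)(n-2)(2n^2-2n+1)=\tfrac43n^6+O(n^5).$$

For ellipsoidal constraints, Proposition 5.1 shows that this length applies to the global solution for a positive proportion of integer objectives. The input has only $O(n^2L)$ bits.

## 7. Conclusion and discussion

For generic instances with all constraints active and $N\ge9$, we have determined the least order and the least number of nonreal eigenvalues that permit an exact solution. They are $N$ and $N-R$. For the CDT problem, the pencil of [19] is asymptotically within a factor of two of the least order, and its indefiniteness cannot be removed. We have also determined the typical length of a solution written with minimal polynomials.

These results have three limitations.

- They concern exact solutions and do not restrict the cost of approximation.
- The $\Omega(n^6)$ operation count depends on charging cubic time for an eigenvalue problem, and structured problems may be cheaper. The bounds on order and inertia do not depend on this charge.
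- Theorem 6.1 fixes $n$ before letting $L$ grow, and it concerns one encoding. Implicit descriptions of the solution can be shorter.

Two questions remain. Does Theorem 6.1 hold, up to constant factors, when $L$ is only of order $\log n$? And what is the distribution of $R$ for the random instances used in [19]? By Theorem 4.2 and Proposition 4.3, $R$ determines exactly how indefinite an eigenvalue method must be on a general instance.

## References

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda, *Solving the trust-region subproblem by a generalized eigenvalue problem*, SIAM J. Optim., 27 (2017), pp. 269–291.

[2] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom., 3 (1988), pp. 177–191.

[3] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, J. Graph Algorithms Appl., 19 (2015), pp. 619–656.

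[4] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] D. Bienstock, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[6] M. R. Celis, J. E. Dennis, and R. A. Tapia, *A trust region strategy for nonlinear equality constrained optimization*, in Numerical Optimization 1984, SIAM, 1985, pp. 71–82.

[7] L. Consolini and M. Locatelli, *On the complexity of quadratic programming with two quadratic constraints*, Math. Program., 164 (2017), pp. 91–128.

[8] J. D. Dixon and B. Mortimer, *Permutation Groups*, Springer, 1996.

[9] T. Ekedahl, *An infinite version of the Chinese remainder theorem*, Comment. Math. Univ. St. Paul., 40 (1991), pp. 53–59.

[10] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[11] W. Gander, G. H. Golub, and U. von Matt, *A constrained eigenvalue problem*, Linear Algebra Appl., 114/115 (1989), pp. 815–839.

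[12] D. Grigoriev and D. V. Pasechnik, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[13] J. Harris, *Galois groups of enumerative problems*, Duke Math. J., 46 (1979), pp. 685–724.

[14] I. M. Isaacs, *Solution of polynomials by real radicals*, Amer. Math. Monthly, 92 (1985), pp. 571–575.

[15] J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim., 20 (2009), pp. 485–502.

[16] B. Poonen, *Squarefree values of multivariable polynomials*, Duke Math. J., 118 (2003), pp. 353–373.

[17] F. Rendl and H. Wolkowicz, *A semidefinite framework for trust region subproblems with applications to large scale minimization*, Math. Program., 77 (1997), pp. 273–299.

[18] M. Safey El Din and É. Schost, *Bit complexity for multi-homogeneous polynomial system solving: Application to polynomial minimization*, J. Symbolic Comput., 87 (2018), pp. 176–206.

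[19] S. Sakaue, Y. Nakatsukasa, A. Takeda, and S. Iwata, *A polynomial-time algorithm for nonconvex quadratic optimization with two quadratic constraints*, METR 2015-03, University of Tokyo, 2015. Revised as *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[20] J.-P. Serre, *Topics in Galois Theory*, 2nd ed., A K Peters, 2008.
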